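# Data Reuse in Multitask Diffusion APA: A Random-Walk Law for Long Filters on Large Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The multitask diffusion affine projection algorithm (APA) uses each datum $P$ times, yet it is normally analyzed as if the weights were independent of the current data. We analyze it without this assumption, at fixed order $P$ and fixed step size $\mu$. The inputs are spatially independent Gaussian tapped delay lines with positive spectra and exponentially decaying correlations. With uncontrolled links of strength $\eta$ and $\mu(1+2\eta)<2$, every node follows an explicit deterministic recursion for $O(L)$ iterations, where $L$ is the filter length. The mean-square discrepancy is $O(N^{-1}+L^{-1/2})$ on connected, doubly stochastic $N$-node networks whose link weights and self-weights are bounded below. An isolated cluster converges at rate $\mathcal R/L$, instead of the predicted $\mu P/L$. For white inputs and $\mu=1$, $\mathcal R$ is the expected number of distinct nodes among $P$ successive positions of the random walk defined by the combination weights. Color changes it by an amount bounded independently of $P$. For rapidly mixing clusters of comparable size with $\log^7L\le N\le L^{1/3}$, we also obtain the steady-state mean square deviation (MSD), and show that colored inputs can leave an excess error that does not decrease with $N$. In the same regime, with inter-cluster gain of order $1/L$, we derive a closed equation for error-controlled cooperation.**

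***Index Terms*—Multitask network, affine projection algorithm, independence assumption, range of a random walk, controlled cooperation.**

## I. Introduction

In a multitask adaptive network, clusters of nodes estimate related parameter vectors by alternating local adaptation with averaging [2]. Under temporally correlated inputs, the APA is an attractive local filter [3]. Gogineni and Chakraborty [1] combined these ideas with a control variable that opens an inter-cluster link only when the neighbor's estimate predicts the local data better. Three questions are central to such a design: how fast the network converges, what error remains, and when the links are open.

The analysis in [1] builds on [4] and treats the weights as independent of the data window. It gives each node a mean adaptation matrix whose eigenvalues average about $\mu P/L$, whatever the network. The mean of the control variable is left undetermined. However, successive windows share $P-1$ equations, and a node has already adapted to all of them.

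Other results do not settle these questions. Dependent regressors in diffusion networks are treated in [5] through stability and error bounds. In the small-step theory of [6], the topology enters the leading-order rate only through the Perron vector. Vogels, Hendrikx and Jaggi [7] obtain a topology-dependent rate for fresh isotropic samples, where averaging permits larger steps. For a single long LMS filter, replacing regressor inner products by autocorrelations is a classical approximation [8], [9]. We borrow that idea, and justify a network version of it with an energy inequality of the kind used in [10].

Our contributions, for the Gaussian model of Section II, are as follows.

1) We find the effective step size of each node and give a non-asymptotic error bound for the resulting recursion. It holds on every graph, for uncontrolled links, $\mu(1+2\eta)<2$ and $O(L)$ iterations (Theorem 1).
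2) We identify the speed of an isolated cluster with the range of a random walk (Theorem 2). It grows like $\sqrt P$ on a ring, $P/\log P$ on a planar grid, and $P$ on a one-way ring. The independence theory can therefore be wrong by an arbitrarily large factor.
3) For large, rapidly mixing, isolated clusters, we obtain the whole learning curve and the steady state (Theorem 3). The MSD is of order $1/N$, but the excess mean-square error (EMSE) can stay of order one.
4) For such clusters coupled with gain of order $1/L$, we compute the probability that the control variable of [1] opens a link, and close the mean dynamics (Theorem 4).

Section II gives the model, Section III the results, and Section IV examples. Section V concludes, and the proofs are in the appendices.

## II. Network Model and Effective Step Size

### A. Clustered Multitask Diffusion APA

The $N$ nodes form clusters $\mathcal C_1,\dots,\mathcal C_Q$ of sizes $N_q$. Node $k$ observes
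$$d_k(n)=\mathbf u_k^T(n)w_k^\star+\vartheta_k(n),\qquad \mathbf u_k(n)=[u_k(n),\dots,u_k(n-L+1)]^T,$$
where $w_k^\star=w^\star_{\mathcal C_q}$ for $k\in\mathcal C_q$. Let $U_k(n)=[\mathbf u_k(n),\dots,\mathbf u_k(n-P+1)]$, let $\boldsymbol\vartheta_k(n)$ be the matching noise window, and put $\mathbf e_k(n)=U_k^T(n)(w_k^\star-w_k(n))+\boldsymbol\vartheta_k(n)$. Starting from $w_k(0)=0$, the algorithm is
$$
\begin{aligned}
\psi_k(n)&=w_k(n)+\mu U_k(n)\big(\epsilon_0I+U_k^T(n)U_k(n)\big)^{-1}\mathbf e_k(n)+f_k(n),\\
f_k(n)&=\mu\eta\sum_l\rho_{kl}\delta_{kl}(n)\big(w_l(n)-w_k(n)\big),\\
w_k(n+1)&=\sum_lA_{kl}\psi_l(n).
\end{aligned}\tag{1}
$$
Here $0<\mu<2$, $\eta\ge0$ and $\epsilon_0>0$. The matrix $A$ is doubly stochastic and links only nodes of the same cluster. The matrix $\rho$ is row stochastic.

*Uncontrolled* cooperation means $\delta_{kl}\equiv1$. With $e_{kl}(n)=d_k(n)-\mathbf u_k^T(n)w_l(n)$ and $0\le\gamma<1$, the *controlled* rule of [1], started from zero error variances, is
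$$\delta_{kl}(n)=\tfrac12\big(1+\operatorname{sgn}s_{kl}(n)\big),\qquad s_{kl}(n)=\sum_{j=0}^n\gamma^j\big[e_{kk}^2(n-j)-e_{kl}^2(n-j)\big].\tag{2}$$

*Assumption 1:* The inputs $u_k(n)$, $n\in\mathbb Z$, are mutually independent, centered, stationary Gaussian processes. Their autocorrelations and spectra satisfy $|r_k(j)|\le C_ue^{-c_u|j|}$ and $S_k(\omega)\ge s_0>0$.

*Assumption 2:* The noises are centered, white and Gaussian, and are independent of each other and of the inputs. Their variances $\sigma_k^2$ are bounded above and away from zero. The norms $\|w_k^\star\|$ are bounded.

The letters $c,C$ denote positive constants. They may depend on these bounds and on the fixed scalar parameters of a statement, including $P$, but not on $L$, $N$ or the graph. Matrix norms are spectral unless marked. We write $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$. For $f=\sum_jf_je^{-ij\omega}$, $\mathcal T(f)$ is the $L\times L$ Toeplitz matrix with entries $f_{m-m'}$.

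### B. Effective Step Size

Put
$$B=A\big((1-\mu\eta)I+\mu\eta\rho\big),\qquad \Gamma_j=B^{j-1}A,\qquad a_k(j)=[\Gamma_j]_{kk}.$$
Thus $a_k(j)$ is the fraction of an update made at node $k$ that averaging leaves there after $j$ steps. Let $V_k(n)=U_k(n)/\sqrt L$ and $R_k(j)=E[V_k^T(n)V_k(n-j)]$. The $(p,p')$ entry of $R_k(j)$ is $r_k(j+p'-p)$, for $0\le p,p'<P$. With $v(z)=[1,z,\dots,z^{P-1}]^T$, define
$$
\begin{aligned}
M_k(z)&=\mu^{-1}R_k(0)+\sum_{j\ge1}a_k(j)R_k(j)z^j,\\
g_k(\omega)&=v^*M_k^{-1}v\big|_{z=e^{-i\omega}},\qquad \kappa_k=S_kg_k,\\
H_k(z)&=\mu^{-1}[1,0,\dots,0]\,R_k(0)M_k^{-1}(z)v(z).
\end{aligned}\tag{3}
$$
The function $g_k$ is the effective step size. The causal filter $H_k$, which has $H_k(0)=1$, will describe the node's own prediction error.

*Lemma 1:* Let Assumption 1 hold and $\mu(1+2\eta)<2$. Put $c_1=1/\mu-1/(2-2\mu\eta)>0$. Then $\|M_k^{-1}(z)\|\le1/(c_1s_0)$ for $|z|\le1$, and $\operatorname{Re}\kappa_k\ge c$. Moreover, $M_k^{-1}(z)=\sum_{j\ge0}D_k(j)z^j$ with $\|D_k(j)\|\le Ce^{-cj}$, and
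$$\sum_{j\ge0}E\big[V_k(n)D_k(j)V_k^T(n-j)\big]=\mathcal T(\kappa_k)/L,\tag{4}$$
where the $j$th term has norm at most $Ce^{-cj}/L$.

*Proof:* See Appendix A. ∎

## III. Performance Analysis

### A. Network Global Model

Omitting the node index denotes stacking over nodes. Let $\mathcal A=A\otimes I_L$, $\mathcal V(n)=\operatorname{blockdiag}\{V_k(n)\}$ and $G(n)=\epsilon_0I/L+\mathcal V^T(n)\mathcal V(n)$. For $x=w^\star-w$, recursion (1) reads
$$
\begin{aligned}
x(n+1)&=\mathcal A\big[x(n)-\mathcal V(n)y(n)-f(n)\big],\\
\mu^{-1}G(n)y(n)&=\mathcal V^T(n)x(n)+\boldsymbol\vartheta(n)/\sqrt L=\mathbf e(n)/\sqrt L .
\end{aligned}\tag{5}
$$

### B. First Order Convergence Analysis

Define a deterministic sequence by $\bar w(0)=0$ and
$$\bar w_k(n+1)=\sum_lB_{kl}\bar w_l(n)+\frac1L\sum_lA_{kl}\,\mathcal T(\kappa_l)\big(w_l^\star-\bar w_l(n)\big).\tag{6}$$

*Theorem 1:* Let Assumptions 1 and 2 hold, let $\delta_{kl}\equiv1$ and $\mu(1+2\eta)<2$, and fix $T>0$. For every network and every $L$,
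$$\max_k\max_{n\le TL}E\|w_k(n)-\bar w_k(n)\|^2\le C\chi,\qquad \chi=\frac1L\Big(1+\sum_{1\le j\le TL}\max_{k,l}[\Gamma_j]_{kl}\Big).$$
The constant depends on $\eta$ only through a lower bound on $c_1$.

*Proof:* See Appendix A. ∎

Suppose $B$ is irreducible and doubly stochastic, with its diagonal and its nonzero entries at least $\alpha>0$. The conductance bound of [11] then gives $[B^j]_{kl}\le1/N+C_\alpha j^{-1/2}$. Hence $\chi=O(N^{-1}+L^{-1/2})$, with no relation required between $N$ and $L$.

From here on, the quantities in (3) are computed with $\eta=0$, so $a_k(j)=[A^j]_{kk}$. Put
$$\bar\kappa_q=N_q^{-1}\sum_{k\in\mathcal C_q}\kappa_k,\qquad K_q=\mathcal T(\bar\kappa_q).$$
Let $X_0,\dots,X_{P-1}$ be the Markov chain with transition matrix $A$, started uniformly on $\mathcal C_q$, and let $\ell_k$ count its visits to $k$. With $0^0=1$, define
$$\mathcal R_q=E\sum_{k\in\mathcal C_q}\big[1-(1-\mu)^{\ell_k}\big].\tag{7}$$
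For $\mu=1$, this is the expected number of distinct nodes visited.

*Theorem 2:* Let Assumption 1 hold. If the inputs are white, then $\bar\kappa_q\equiv\mathcal R_q$. In general,
$$\sup_\omega|\bar\kappa_q(\omega)-\mathcal R_q|\le C_0\,\frac{\mu}{2-\mu},$$
where $C_0$ depends only on $C_u,c_u,s_0$. In particular, it does not depend on $P$ or the graph.

*Proof:* See Appendix B. ∎

The mechanism resembles trapping of a random walk [12]. An equation stays at its node for $P$ iterations and removes the error along its regressor. Reusing it helps only to the extent that averaging brings in error that has not yet visited that node.

### C. Second Order Convergence Analysis

The remaining results concern the following limit.

*Assumption 3:* $L\to\infty$ with $Q$ fixed, $N_q\ge cN$, and $\log^7L\le N\le L^{1/3}$. With $t_0=\lceil L^{1/3}\rceil$, we have $|[A^j]_{kl}-1/N_q|\le L^{-4}$ for all $j\ge t_0$ and $k,l\in\mathcal C_q$.

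The mixing condition admits expanders, and also rings with weights $1/3$ and $N\le L^{1/7}$. Let $\mathrm{MSD}_q(n)$ and $\mathrm{EMSE}_q(n)$ be the averages over $\mathcal C_q$ of $E\|x_k(n)\|^2$ and $E|\mathbf u_k^T(n)x_k(n)|^2$.

*Theorem 3:* Let Assumptions 1–3 hold and $\eta=0$. Put $\nu_q=N_q^{-1}\sum_{k\in\mathcal C_q}\sigma_k^2S_k|g_k|^2$. Then
$$\sup_{n\ge0}\Big|\mathrm{MSD}_q(n)-\big\|e^{-nK_q/L}w^\star_{\mathcal C_q}\big\|^2\Big|\to0.\tag{8}$$
For large $L$, the steady-state limits exist and satisfy
$$\mathrm{MSD}_q(\infty)=\frac{1+o(1)}{N_q}\Big\langle\frac{\nu_q}{2\operatorname{Re}\bar\kappa_q}\Big\rangle,\tag{9}$$
$$\mathrm{EMSE}_q(\infty)=\frac1{N_q}\sum_{k\in\mathcal C_q}\sigma_k^2\big(\langle|H_k|^2\rangle-1\big)+o(1).\tag{10}$$

*Proof:* See Appendix C. ∎

If the weights were independent of the regressor, the EMSE would be at most $\max_{k,\omega}S_k(\omega)$ times the MSD, and hence $O(1/N)$. Section IV shows that (10) can be of order one.

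### D. Controlled Inter-Cluster Cooperation

For deterministic $a,b\in\mathbb R^L$, define the stationary Gaussian quadratic form
$$s_k(n;a,b)=\sum_{j\ge0}\gamma^j\Big\{\big[H_k(\vartheta_k+\mathbf u_k^Ta)\big]^2(n-j)-\big[\vartheta_k+\mathbf u_k^Tb\big]^2(n-j)\Big\},$$
where $H_k$ acts as a filter in time. Put $\varphi_k(a,b)=\Pr\{s_k(0;a,b)>0\}$. For cluster estimates $\mathbf z=(\mathbf z_1,\dots,\mathbf z_Q)$, put
$$\bar\pi_{qq'}(\mathbf z)=\frac1{N_q}\sum_{k\in\mathcal C_q}\sum_{l\in\mathcal C_{q'}}\rho_{kl}\,\varphi_k\big(w^\star_{\mathcal C_q}-\mathbf z_q,\;w^\star_{\mathcal C_q}-\mathbf z_{q'}\big).$$

*Theorem 4:* Let Assumptions 1–3 hold, let the column sums of $\rho$ be bounded, and use rule (2). Fix $\gamma$, $T$ and $\beta$, and let $\mu\eta=\beta/L$. There are random Lipschitz curves $\mathbf z_q:[0,T]\to\mathbb R^L$ such that, in probability,
$$\max_{n\le TL}\frac1N\sum_q\sum_{k\in\mathcal C_q}\|w_k(n)-\mathbf z_q(n/L)\|^2\to0.$$
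Uniformly in $t\le T$, and with a remainder that vanishes in norm in probability,
$$\mathbf z_q(t)=\int_0^t\Big[K_q(w^\star_{\mathcal C_q}-\mathbf z_q)+\beta\sum_{q'\ne q}\bar\pi_{qq'}(\mathbf z)(\mathbf z_{q'}-\mathbf z_q)\Big]ds+o(1).\tag{11}$$

*Proof:* See Appendix D. ∎

Thus $\varphi_k$ supplies the mean of the control variable that is left open in [1]. No independence between that variable and the data is assumed.

## IV. Examples

*Convergence speed.* Take one cluster with white inputs of unit variance, on a ring or torus with translation-invariant weights. By symmetry and Theorem 2, $\kappa_k\equiv\mathcal R$ at every node. Theorem 1 then gives
$$E\|x_k(n)\|^2=(1-\mathcal R/L)^{2n}\|w^\star\|^2+O(\sqrt\chi),\qquad n\le TL.$$
Let $\mu=1$ and let each side have more than $P$ nodes. The first three rows below follow from the classical range asymptotics [13], and the last is immediate. In each case $L,N\to\infty$ before $P$ grows.

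| Network and weights | $\mathcal R$ | Independence theory |
|---|---|---|
| Ring, weights $1/3$ | $\sim4\sqrt{P/(3\pi)}$ | $P$ |
| Two-dimensional grid, weights $1/5$ | $\sim4\pi P/(5\log P)$ | $P$ |
| Three-dimensional grid, weights $1/7$ | $\Theta(P)$ | $P$ |
| One-way ring, weights $1/2$ | $(P+1)/2$ | $P$ |

Passing estimates around a ring in one direction halves the traffic and gains a factor of order $\sqrt P$. No step size in $(0,2)$ recovers this factor on the two-way ring, since (7) is at most twice the expected range. The speed has a price: with equal noise variances and under Assumption 3, (9) becomes $(1+o(1))\sigma^2\mathcal R/(2N)$.

Both reuse and cooperation are needed for a large speed. If $P=1$, then $\mathcal R=\mu<2$ on every graph. An isolated node's estimate lies in the span of $n+P-1$ regressors, so its relative MSD for an isotropic random task is at least $1-(n+P-1)/L$.

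*Excess error.* From (3),
$$H_k=1-\sum_{j\ge1}a_k(j)z^j\,[r_k(j),\dots,r_k(j+P-1)]\,M_k^{-1}v.$$
White inputs give $H_k=1$. The AR(1) inputs of [1], with coefficients $\theta_k$, give $H_k(z)=1-\mu A_{kk}\theta_kz+\cdots$. Therefore, under Theorem 3,
$$\mathrm{EMSE}_q(\infty)\ge\frac{\mu^2}{N_q}\sum_{k\in\mathcal C_q}\sigma_k^2A_{kk}^2\theta_k^2-o(1).$$
A node retains part of its recent noise, and a correlated regressor reads it back. Adding distant nodes does not remove it.

*The control variable.* Suppose a cluster has converged exactly, so that $a=0$. Then
$$(1-\gamma)\,Es_k(0;0,b)=\sigma_k^2\big(\langle|H_k|^2\rangle-1\big)-b^T\mathcal T(S_k)b .$$
When $H_k\not\equiv1$, the statistic therefore favors a slightly wrong neighbor on average. Taking $\gamma$ close to one does not remove this bias.

## V. Conclusion

For long filters on large networks with Gaussian inputs, the benefit of data reuse in diffusion APA is governed by the returns of the averaging walk. These returns determine the convergence speed, the excess error under colored inputs, and the bias of error-controlled cooperation.

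Our constants are not optimized, and Assumption 3 describes an asymptotic regime. Theorems 3 and 4 do not cover clusters of bounded size, and we do not claim uniqueness of solutions of (11). Orders $P$ that grow with $L$, and spatially correlated inputs, remain open.

## Appendix A: Proofs of Lemma 1 and Theorem 1

We use three standard Gaussian facts.

- The Hanson–Wright inequality [14] gives, under Assumption 1,
$$\Pr\big\{\|V_k^T(n)V_l(m)-E[V_k^T(n)V_l(m)]\|>t\big\}\le Ce^{-cL\min(t,t^2)}.\tag{12}$$
- The $L^4$ and $L^2$ norms of a Gaussian polynomial of bounded degree are comparable [15].
- A sum of Wick products $\sum_i{:}Z_iZ_i'Z_i''{:}$ has second moment at most six times that of the sum of ordinary products in which the three families are replaced by mutually independent copies. This follows from the chaos isometry [15], because symmetrization contracts tensor norms.

*Proof of Lemma 1.* Drop the index $k$ and put $\lambda=\mu\eta$. Start a walk at $k$. In each period it takes a step of $A$, and then either rests, with probability $1-\lambda$, or takes a step of $\rho$. Resting at $k$ is a renewal event, with probability $(1-\lambda)a(j)$ in period $j$. Hence
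$$1+(1-\lambda)\sum_{j\ge1}a(j)z^j=\frac1{1-F(z)},$$
where $F$ generates the first renewal time. For $|z|<1$ we have $|F|<1$, so the right side has real part above $1/2$. Thus $\alpha(z)=\mu^{-1}+\sum_{j\ge1}a(j)z^j$ has real part at least $c_1$. Since
$$M(z)=\big\langle S(\omega)\,\alpha(ze^{i\omega})\,v(e^{-i\omega})v(e^{-i\omega})^*\big\rangle,$$
the Hermitian part of $M$ is at least $c_1s_0I$ in the open disc, and by continuity on its boundary. This bounds $M^{-1}$. With $y=M^{-1}v$, it also gives $\operatorname{Re}g=\operatorname{Re}y^*M^*y\ge c$.

By Assumption 1, $M$ is analytic and bounded on $|z|\le e^{c_u/2}$. Cauchy's estimate and a Neumann series extend $M^{-1}$ boundedly to $|z|\le1+c$, which gives the decay of $D(j)$. Finally, the $j$th term of (4) is $L^{-1}\mathcal T(S\,v^*D(j)v\,e^{-ij\omega})$, by comparison of entries. ∎

*Proof of Theorem 1. Step 1: a trial solution.* The increments of (6) start at size $O(1/L)$, and their largest block norm grows by a factor of at most $1+C/L$ per step. So for $n\le TL$, the blocks of $\bar x=w^\star-\bar w$ are bounded and have increments $O(1/L)$. Define
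$$y_k^0(n)=\sum_{j=0}^nD_k(j)\big[V_k^T\bar x_k+\boldsymbol\vartheta_k/\sqrt L\big](n-j),$$
$$w_k^0(n)=\sum_{j=1}^n\sum_l[\Gamma_j]_{kl}V_l(n-j)y_l^0(n-j).$$
The components of $y_k^0$ are Gaussian, have variance at most $C/L$, and depend only on the data of node $k$. By (4),
$$E[V_k(n)y_k^0(n)]=\mathcal T(\kappa_k)\bar x_k(n)/L+O(L^{-2}+e^{-cn}/L).$$
Comparing with (6) gives
$$w_k^0(n)-\bar w_k(n)=O(1/L)+\sum_l\Xi_{kl}.$$
The first term is deterministic, and $\Xi_{kl}$ is the centered contribution of node $l$. These contributions are independent across $l$.

Each $\Xi_{kl}$ is a sum of $P$ terms $\sum_j[\Gamma_j]_{kl}(\zeta_jY_j-E[\zeta_jY_j])$, where $\zeta_j$ is a column of $V_l(n-j)$ and $Y_j$ is a component of $y_l^0(n-j)$. Since $\operatorname{Cov}\zeta_j\preceq CI/L$, we have $\|E[\zeta_jY_{j'}]\|\le C/L$. Also $|E[\zeta_j^T\zeta_{j'}]|\le Ce^{-c|j-j'|}$. The Gaussian fourth-moment formula gives
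$$E\|\Xi_{kl}\|^2\le\frac CL\sum_j[\Gamma_j]_{kl}^2+\frac C{L^2}\Big(\sum_j[\Gamma_j]_{kl}\Big)^2 .$$
The rows of $\Gamma_j$ sum to one. Hence $\sum_lE\|\Xi_{kl}\|^2\le C\chi$, and $E\|w_k^0-\bar w_k\|^2\le C\chi$.

*Step 2: the residual.* Let
$$\varrho_k=\mu^{-1}G_ky_k^0-V_k^T(w_k^\star-w_k^0)-\boldsymbol\vartheta_k/\sqrt L.$$
Because $D_k$ inverts $M_k$,
$$\varrho_k(n)=\mu^{-1}\big(G_k(n)-R_k(0)\big)y_k^0(n)+V_k^T(n)\big(w_k^0(n)-\bar w_k(n)\big)-\sum_{j=1}^na_k(j)R_k(j)y_k^0(n-j).$$
The first term has second moment $O(L^{-2})$, by (12). The part of $w_k^0-\bar w_k$ other than $\Xi_{kk}$ is independent of $V_k(n)$, so it contributes at most $C\chi/L$.

It remains to combine $V_k^T(n)\Xi_{kk}$ with the last sum. For a column $\xi$ of $V_k(n)$, the corresponding component is a sum of $P$ terms
$$\sum_ja_k(j)\big[\xi^T\zeta_jY_j-\xi^TE[\zeta_jY_j]-E[\xi^T\zeta_j]Y_j\big]=\sum_ja_k(j)\big[{:}\xi^T\zeta_jY_j{:}+\zeta_j^TE[\xi Y_j]\big].$$
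Each $\zeta_j^TE[\xi Y_j]$ has $L^2$ norm at most $CL^{-3/2}$, so the linear part has second moment at most $C\chi^2/L\le C\chi/L$. With independent copies, the cubic part has second moment at most $CL^{-2}\sum_ja_k^2(j)\le C\chi/L$. Thus $E\|\varrho_k\|^2\le C\chi/L$.

We always have $G_k\succeq\epsilon_0I/L$, and by (12) $G_k\succeq s_0I/2$ except with probability $Ce^{-cL}$. Cauchy–Schwarz and comparison of moments now give
$$E[\varrho_k^TG_k^{-1}\varrho_k]\le C\chi/L.$$

*Step 3: energy.* Put $\tilde w=w-w^0$ and $\tilde y=y-y^0$. Then $\mu^{-1}G_k\tilde y_k=-V_k^T\tilde w_k-\varrho_k$, so
$$
\begin{aligned}
(1-\lambda)\Big\|\tilde w_k+\frac{V_k\tilde y_k}{1-\lambda}\Big\|^2&\le(1-\lambda)\|\tilde w_k\|^2-2c_1\tilde y_k^TG_k\tilde y_k-2\tilde y_k^T\varrho_k\\
&\le(1-\lambda)\|\tilde w_k\|^2+\varrho_k^TG_k^{-1}\varrho_k/(2c_1).
\end{aligned}
$$
The vector $\tilde w_k(n+1)$ is a convex combination of the vectors $\tilde w_l+V_l\tilde y_l/(1-\lambda)$, with weights $(1-\lambda)A_{kl}$, and the vectors $\tilde w_l$, with weights $\lambda[A\rho]_{kl}$. By convexity, $\max_kE\|\tilde w_k\|^2$ increases by at most $C\chi/L$ per step. It starts at zero, so Step 1 completes the proof. ∎

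## Appendix B: Proof of Theorem 2

Fix $k$ and set $a(0)=1/\mu$. For the chain started at $k$, let $n_t$ count its returns at times $1,\dots,t$, and put $\phi_t=\mu E(1-\mu)^{n_t}$. Then $|\phi_t|\le\mu$. Telescoping gives
$$1-(1-\mu)^{n_t}=\sum_{j=1}^t\mathbb 1\{X_j=k\}\,\mu(1-\mu)^{n_t-n_j}.$$
By the Markov property,
$$\sum_{j=0}^ta(j)\phi_{t-j}=1\qquad(t\ge0).\tag{13}$$
Let $\phi=[\phi_0,\dots,\phi_{P-1}]^T$. The same telescoping writes (7) as
$$\mathcal R_q=\sum_{t<P}E\,\mu(1-\mu)^{\#\{t<t'<P:\,X_{t'}=X_t\}}.$$
Every $X_t$ is uniform, so $\mathcal R_q$ is the average of $\mathbf 1^T\phi$ over $k$. It remains to compare $\kappa_k$ with $\mathbf 1^T\phi$.

Fix $z=e^{-i\omega}$, and put $\tilde r(j)=r_k(j)z^j$ and $S=\sum_j\tilde r(j)=S_k(\omega)$. Conjugating $M_k$ by $\operatorname{diag}(v)$ gives $g_k=\mathbf 1^T\tilde M^{-1}\mathbf 1$, where
$$\tilde M_{pp'}=\sum_{j\ge0}a(j)\tilde r(j+p'-p).$$
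Now $(\tilde M\phi)_p=\sum_t\tilde r(t-p)F_t$, with $F_t=\sum_{0\le p'\le\min(t,P-1)}a(t-p')\phi_{p'}$. We have $F_t=0$ for $t<0$. By (13), $F_t=1$ for $0\le t<P$, and $|F_t-1|\le2(t-P+1)$ for $t\ge P$. Therefore
$$\tilde M\phi=S\mathbf 1+b,\qquad\|b\|_1\le\sum_{p=0}^{P-1}\sum_{t\notin[0,P)}|r_k(t-p)|\,|F_t-1|.$$
The last sum is bounded in terms of $C_u,c_u$ alone, and it vanishes for white inputs.

Let a check mark reverse the order of a vector. Since $\tilde M$ is Toeplitz, $\tilde M^T\check\phi=S\mathbf 1+\check b$. Hence
$$S^2g_k=(\tilde M^T\check\phi-\check b)^T\tilde M^{-1}(\tilde M\phi-b)=S\,\mathbf 1^T\phi-\check\phi^Tb+\check b^T\tilde M^{-1}b.$$
Use $|\phi_t|\le\mu$ and the bound $\|\tilde M^{-1}\|\le2\mu/((2-\mu)s_0)$ of Lemma 1. Dividing by $S$ and averaging over $k$ proves the theorem. ∎

## Appendix C: Proof of Theorem 3

We work in one cluster and write $K=K_q$. A bound holds *with overwhelming probability* (w.o.p.) if, for every fixed $d$ and suitable constants, it fails with probability at most $L^{-d}$. Polynomially many such bounds hold simultaneously. We use two further results.

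- *Matrix Bernstein [16].* Let $Y_k$ be independent centered $L\times L$ matrices with $\|Y_k\|\le b$. If $\sum EY_kY_k^T$ and $\sum EY_k^TY_k$ have norms at most $s^2$, then $\Pr\{\|\sum Y_k\|\ge t\}\le2L\exp(-t^2/(2s^2+2bt/3))$.
- *Gaussian Hölder inequality [17, Theorem 1].* If centered jointly Gaussian vectors $Z_i$ have joint covariance at most $p$ times its block diagonal, then $E\prod F_i(Z_i)\le\prod(EF_i^p(Z_i))^{1/p}$ for nonnegative $F_i$.

*Step 1: blocks.* Put
$$\tau_0=\lceil LN^{-1/3}\rceil,\qquad\varepsilon=N^{-1/3}\log L.$$
A block is a time interval of length $\tau\in[\tau_0,2\tau_0]$. Write $h=\tau/L$. Assumption 3 gives
$$h\le C\varepsilon,\qquad\varepsilon^2=o(h),\qquad t_0\sqrt{\log L/L}\le C\varepsilon,\qquad Nt_0\le CLh\varepsilon^2.$$
Let $\mathsf J=N_q^{-1/2}\mathbf 1\otimes I_L$ and $\Pi=I-\mathsf J\mathsf J^T$. On the block $[0,\tau)$, define
$$\mathsf Fx=\big(\mathcal V^T(n)\mathcal A^nx\big)_{n<\tau},\qquad\mathsf Zy=\sum_{m<\tau}\mathcal A^{\tau-m}\mathcal V(m)y(m),\qquad\mathsf W=\mathsf F\mathsf J=\mathsf Z^T\mathsf J.$$
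Let $\mathsf G$ be block lower triangular in time, with diagonal blocks $\mu^{-1}G(n)$ and blocks $\mathcal V^T(n)\mathcal A^{n-m}\mathcal V(m)$ for $m<n$. For $f=0$, (5) becomes
$$\mathsf Gy=\mathsf Fx(0)+\boldsymbol\vartheta/\sqrt L,\qquad x(\tau)=\mathcal A^\tau x(0)-\mathsf Zy.\tag{14}$$
Let $\mathsf M$ apply the filter $M_k$ at each node, from a zero initial state. Then $\mathsf M^{-1}$ applies $D_k$, and both operators are bounded.

*Step 2: concentration.* Let $\mathsf X_k$ stack the matrices $V_k^T(n)$ over the block. It consists of $P$ Toeplitz matrices, so
$$\|\mathsf X_k\|^2\le\frac PL\sup_\omega\Big|\sum_mu_k(m)e^{-im\omega}\Big|^2,$$
where the sum has at most $3L$ consecutive terms. The supremum is comparable to a maximum over $CL$ frequencies. Hence $\Pr\{\|\mathsf X_k\|^2>t\}\le CLe^{-ct}$. Also $\|E\mathsf X_k^T\mathsf X_k\|\le Ch$.

Let $\Lambda=\operatorname{blockdiag}\{\Lambda_k\}$ be deterministic and bounded. Then $\mathsf W^T\Lambda\mathsf W$ is the average of the independent matrices $\mathsf X_k^T\Lambda_k\mathsf X_k$. Truncate them at $\|\mathsf X_k\|^2\le C\log L$, which changes their means by at most $1/L$. Matrix Bernstein, with $b=C\log L$ and $s^2=CNh\log L$, gives w.o.p.
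$$\|\mathsf W^T\Lambda\mathsf W-E\mathsf W^T\Lambda\mathsf W\|\le Ch\varepsilon.$$
Take for $\Lambda$ the identity, the restriction $\mathbb 1_I$ to any interval of at most $t_0$ steps, and $\mathsf M^{-1}$. By (4), $E\mathsf W^T\mathsf M^{-1}\mathsf W=hK+O(1/L)$. So w.o.p.
$$\|\mathsf W\|^2\le Ch,\qquad\|\mathbb 1_I\mathsf W\|^2\le Ch\varepsilon,\qquad\|\mathsf W^T\mathsf M^{-1}\mathsf W-hK\|\le Ch\varepsilon.\tag{15}$$

Next split $A^j=\mathbf 1\mathbf 1^T/N_q+\tilde A_j$ in both $\mathsf G$ and $\mathsf M$. The first part contributes $O(1/N)$ to $\mathsf M$. To $\mathsf G$ it contributes the strictly lower triangular part of $\mathsf W\mathsf W^T$. By dyadic splitting, a triangular part is a sum of $\lceil\log_2\tau\rceil$ direct sums of submatrices. Its norm is therefore at most $Ch\log L\le C\varepsilon$.

The absolute row and column sums of $\tilde A_j$ are at most $2$, and at most $L^{-3}$ for $j\ge t_0$. By (12), the rest of $\mathsf G-\mathsf M$ has norm at most $Ct_0\sqrt{\log L/L}$. Thus w.o.p.
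$$\|\mathsf G-\mathsf M\|+\|\mathsf G^{-1}-\mathsf M^{-1}\|\le C\varepsilon.\tag{16}$$

For any $y$, the recursion $\xi(n+1)=\mathcal A(\xi(n)+\mathcal V(n)y(n))$, $\xi(0)=0$, satisfies
$$\|\xi(n+1)\|^2\le\|\xi(n)\|^2+2y^T(n)(\mathsf Gy)(n),$$
because $\mu<2$. Hence $\|\mathsf Z\|^2\le2\|\mathsf G\|\le C$. The backward recursion $\xi(n)=\mathcal A^T\xi(n+1)+\mathcal V(n)y(n)$, $\xi(\tau)=0$, gives $\|\mathsf F\|\le C$ in the same way. Both bounds also hold on subintervals.

*Step 3: the transition matrix.* Let $\Phi(n,m)$ be the noise-free transition matrix of (5) with $f=0$. It is a product of contractions. Over a block, $\Phi=\mathcal A^\tau-\mathsf Z\mathsf G^{-1}\mathsf F$.

Let $I_0$ and $I_1$ be the first and last $t_0$ steps of the block. By mixing, $\Pi\mathsf Z=\Pi\mathsf Z\mathbb 1_{I_1}+O(L^{-2})$ and $\mathsf F\Pi=\mathbb 1_{I_0}\mathsf F\Pi+O(L^{-2})$. The operator $\mathsf M^{-1}$ is an exponentially weighted sum of time shifts. So (15) bounds $\mathbb 1_{I_1}\mathsf M^{-1}\mathsf W$ and $\mathsf W^T\mathsf M^{-1}\mathbb 1_{I_0}$ by $C\sqrt{h\varepsilon}$, while $\mathbb 1_{I_1}\mathsf M^{-1}\mathbb 1_{I_0}$ is exponentially small. With (16),
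$$\mathsf J^T\Phi\mathsf J=e^{-hK}+O(h\varepsilon),\qquad\|\Pi\Phi\mathsf J\|+\|\mathsf J^T\Phi\Pi\|\le C\sqrt{h\varepsilon},\qquad\|\Pi\Phi\Pi\|\le C\varepsilon.$$

Let $x_i$ be the image of a unit vector after $i$ blocks. Then $\|\Pi x_i\|\le C\sqrt{h\varepsilon}+(C\varepsilon)^i$, and
$$\mathsf J^Tx_{i+1}=e^{-hK}\mathsf J^Tx_i+O\big(h\varepsilon+\sqrt{h\varepsilon}(C\varepsilon)^i\big).$$
Lemma 1 gives $\|e^{-hK}\|\le e^{-ch}$, so these errors accumulate to $O(\varepsilon)$. Every interval of length at least $\tau_0$ splits into blocks. Thus w.o.p., for all $m\ge0$ and $m+\tau_0\le n\le L^2$,
$$\|\Phi(n,m)-\mathsf Je^{-(n-m)K/L}\mathsf J^T\|\le C\varepsilon,\qquad\|\Phi(n,m)\|\le Ce^{-c(n-m)/L}.\tag{17}$$
The second bound follows from the first, applied to intervals of length $L$.

The norms $\|\Phi((3i+1)L,3iL)\|$ depend on disjoint sets of input samples. Each is at most one, and is at most $e^{-c}$ with probability at least $1/2$. The Gaussian Hölder inequality, with $p=\max_{k,\omega}S_k(\omega)/s_0$, yields
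$$E\|\Phi(n,m)\|\le Ce^{-c(n-m)/L}\quad\text{for all }n\ge m.\tag{18}$$

*Step 4: noise.* Write $x(n)=\Phi(n,0)x(0)+x^\vartheta(n)$. Each noise window enters through a matrix of norm at most $\mu/(2\sqrt{\epsilon_0})$. By (18), the noise series extended to time $-\infty$ converges in $L^4$ to a stationary solution $x^\infty$, and $x(n)-x^\infty(n)\to0$ in $L^4$. Terms older than $L^2$ steps are exponentially negligible. All relevant fourth moments are polynomial in $L$, so exceptional events can be ignored in second moments.

Let $\tau_0\le n\le L^2$. Split $[0,n)$ into blocks ending at times $n_i$, and put $\theta_i=(n-n_i)/L$. Compare
$$x^\vartheta(n)=-\sum_i\Phi(n,n_i)\mathsf Z_i\mathsf G_i^{-1}\boldsymbol\vartheta_i/\sqrt L\quad\text{with}\quad x^0=-\mathsf J\sum_ie^{-\theta_iK}\zeta_i,$$
where $\zeta_i=\mathsf W_i^T\mathsf M^{-1}\boldsymbol\vartheta_i/\sqrt L$. The ranks of $\mathsf W$ and $\mathbb 1_{I_1}$ are at most $L$ and $NPt_0$. Hence
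$$\|\mathsf W^T\mathsf M^{-1}\|_F^2\le CLh,\qquad\|\mathsf Z\mathsf G^{-1}-\mathsf J\mathsf W^T\mathsf M^{-1}\|_F^2\le C(Lh\varepsilon^2+Nt_0)\le CLh\varepsilon^2.$$
By (17), $\|\Phi(n,n_i)\mathsf J-\mathsf Je^{-\theta_iK}\|^2\le C\varepsilon e^{-c\theta_i}$. The stacked noise windows have covariance at most $CI$. Conditionally on the inputs, we therefore have w.o.p.
$$E_\vartheta\|x^\vartheta(n)-x^0\|^2\le C\varepsilon,\qquad E_\vartheta\|x^\vartheta(n)\|^2\le C.\tag{19}$$
For $n<\tau_0$, Step 2 gives $\|x(n)-x(0)\|+\|x^\vartheta(n)\|\le C\sqrt{Nh}$ w.o.p. Together with (17)–(19), this proves (8).

Write $g_k=\sum_jg_{k,j}e^{-ij\omega}$. For $m$ in block $i$, the coefficient of $\vartheta_k(m)$ in $\zeta_i$ is
$$\frac1{L\sqrt{N_q}}\sum_jg_{k,j}\mathbf u_k(m+j),$$
apart from filter coefficients that decay exponentially in the distance from $m$ to the ends of the block. Adjacent blocks share only $P-1$ noise samples per node. It follows that
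$$E\zeta_i\zeta_i^T=(h/L)\mathcal T(\nu_q)+O(L^{-2}),\qquad E\zeta_i\zeta_{i+1}^T=O(L^{-2}),$$
and that nonadjacent blocks are uncorrelated. Thus
$$E\|x^0\|^2=\sum_i\frac hL\operatorname{tr}\big[e^{-\theta_iK}\mathcal T(\nu_q)e^{-\theta_iK^T}\big]+o(1).$$
For symbols with exponentially decaying coefficients, $\mathcal T(f)\mathcal T(f')-\mathcal T(ff')$ is a sum of two Hankel products and has bounded Frobenius norm. Expanding the exponentials shows that the trace divided by $L$ is $\langle\nu_qe^{-2\theta_i\operatorname{Re}\bar\kappa_q}\rangle+o(1)$, uniformly for bounded $\theta_i$. It is also at most $Ce^{-c\theta_i}$. Taking $n=L^2$ and evaluating the Riemann sum proves (9).

Finally, apply (14) to $x^\infty$, for which $E\|x^\infty\|^2\le C$. Let $\mathsf R$ apply $R_k(0)$ at each node and time. By (5), (12) and (16), over one block
$$E\|\mathbf e-\mu^{-1}\mathsf R\mathsf M^{-1}\boldsymbol\vartheta\|^2\le C(L+\varepsilon^2N\tau)=o(N\tau).$$
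At node $k$, the first component of $\mu^{-1}\mathsf R\mathsf M^{-1}\boldsymbol\vartheta$ is $H_k\vartheta_k$, up to an exponentially decaying start-up term. Also $Ee_{kk}^2(n)=\sigma_k^2+E|\mathbf u_k^T(n)x_k(n)|^2$. Stationarity now gives (10). ∎

## Appendix D: Proof of Theorem 4

We keep the notation of Appendix C. Steps 1 and 2 hold w.o.p.

*Step 1: the realized control.* For any measurable $\pi:[0,T]\to[0,1]^{Q\times Q}$, let $\mathbf z^\pi$ solve
$$\dot{\mathbf z}_q=K_q(w^\star_{\mathcal C_q}-\mathbf z_q)+\beta\sum_{q'\ne q}\pi_{qq'}(t)(\mathbf z_{q'}-\mathbf z_q),\qquad\mathbf z(0)=0.$$
These curves are uniformly bounded and uniformly Lipschitz. We take $\mathbf z=\mathbf z^\pi$ with
$$\pi_{qq'}(t)=N_q^{-1}\sum_{k\in\mathcal C_q,\,l\in\mathcal C_{q'}}\rho_{kl}\delta_{kl}(\lfloor tL\rfloor).$$

In each cluster,
$$x(n)=\Phi(n,0)x(0)+x^\vartheta(n)-\sum_{m<n}\Phi(n,m+1)\mathcal Af(m),$$
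where $\Phi$ and $x^\vartheta$ are those of Appendix C. Conditional Gaussianity and (19) give $\|x^\vartheta(n)\|\le C\log L$ for $n\ge\tau_0$. Since $\|f\|\le C\|w\|/L$, Gronwall's inequality gives $\|w(n)\|\le C\sqrt N$ for $n\le TL$.

Now substitute (17). The first and last $\tau_0$ summands contribute $O(h\sqrt N)$. Write $\mathbf z$ also for the network vector with block $\mathbf z_q$ on $\mathcal C_q$. The cluster mean of $f(m)$ differs from $(\beta/L)\sum_{q'}\pi_{qq'}(\mathbf z_{q'}-\mathbf z_q)$ by at most $C\|w(m)-\mathbf z(m/L)\|/(L\sqrt N)$. A second use of Gronwall's inequality yields
$$\|w(n)-\mathbf z(n/L)\|\le C\varepsilon\sqrt N,\qquad\tau_0\le n\le TL.\tag{20}$$
For $n<\tau_0$, the difference is $O(\sqrt{Nh})$. This proves the first assertion.

*Step 2: the errors seen by the control variable.* Fix $q\ne q'$ and a block starting at $n_0\ge\tau_0$. Let $\mathbf z'$ be any tuple within distance $\xi\le1$ of $\mathbf z(n_0/L)$. Put $a=w^\star_{\mathcal C_q}-\mathbf z_q'$ and $b=w^\star_{\mathcal C_q}-\mathbf z'_{q'}$. Norms of arrays are taken over the block.

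By the bound on $\mathsf F$ over subintervals, the forcing changes the first equation of (14) by at most $C\sum_m\|f(m)\|\le Ch\sqrt N$. From (15), (16), (20) and $\varepsilon^2=o(h)$, we get $\|y\|\le C\sqrt{Nh}$ in every cluster. In $\mathcal C_q$ we also get
$$\big\|\mathbf e-\mu^{-1}\mathsf R\mathsf M^{-1}(U_k^Ta+\boldsymbol\vartheta_k)_k\big\|\le(C\xi+o(1))\sqrt{N\tau}.\tag{21}$$

For $k\in\mathcal C_q$ and $l\in\mathcal C_{q'}$,
$$e_{kl}-\vartheta_k-\mathbf u_k^Tb=-\sqrt L\,V_k^T\big[(\hat w-\mathbf z'_{q'})+(w_l-\hat w)\big],$$
where $\hat w$ is the mean estimate of $\mathcal C_{q'}$. We bound the two parts separately.

The vector $\hat w(n)-\mathbf z'_{q'}$ is the sum of an initial value of size $O(\xi+\varepsilon)$, forcing increments of total size $O(h)$, and $N_{q'}^{-1/2}\mathsf W_{q'}^T\mathbb 1_{[n_0,n)}y$. Apply (15), and the triangular bound to $\mathsf W_q\mathsf W_{q'}^T$. The array $V_k^T(n)(\hat w(n)-\mathbf z'_{q'})$ then has norm at most $C(\xi+\varepsilon)\sqrt{Nh}$.

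For $n\ge n_0+t_0$, mixing gives
$$w_l(n)-\hat w(n)=\sum_{j=1}^{t_0}\sum_{i\in\mathcal C_{q'}}[\tilde A_j]_{li}(V_iy_i+f_i)(n-j)+O(L^{-2}).$$
Since $i\ne k$, (12) gives $\|V_k^T(n)V_i(n-j)\|\le C\sqrt{\log L/L}$. The column sums of $\rho$ are bounded, so the array $\sqrt{\rho_{kl}}\,V_k^T(w_l-\hat w)$ has norm at most
$$Ct_0\big(\sqrt{\log L/L}\,\|y\|+\sqrt{N\tau}/L\big)\le C\varepsilon\sqrt{Nh}.$$

Let $\operatorname{Av}$ denote $(N_q\tau)^{-1}\sum_{k,l}\rho_{kl}\sum_n$, omitting the first $2t_0$ steps of the block. Contributions from before $n_0+t_0$, and the start-up terms of $\mathsf M^{-1}$, are then damped by $e^{-ct_0}$. They are negligible because, w.o.p., $\|\mathbf u_k(n)\|+|\vartheta_k(n)|\le L+|n|$ for all $k$ and $n\in\mathbb Z$. By (21), the two bounds above, and Cauchy–Schwarz,
$$\operatorname{Av}\big|s_{kl}(n)-s_k(n;a,b)\big|\le C\xi+o(1).\tag{22}$$

*Step 3: ties are unlikely.* Let $a,b$ be deterministic and bounded, with $\|a-b\|\ge\zeta>0$. Since $H_k(0)=1$, we can write $s_k(0;a,b)=2Y\vartheta_k(0)+Y'$, with $(Y,Y')$ independent of $\vartheta_k(0)$. The variable $Y$ is Gaussian with variance
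$$d^2=\sigma_k^2\langle|H_k-1|^2\rangle+\langle S_k|H_k\hat a-\hat b|^2\rangle,$$
where $\hat a,\hat b$ are the frequency responses of $a,b$. The coefficients of $H_k-1$ are at most $C\min(d,e^{-cj})$, so $\sup_\omega|H_k-1|\le C\sqrt d$. Hence $\zeta\le C(d+\sqrt d)$, and $d$ is bounded below in terms of $\zeta$. Separating the event $|Y|\le\sqrt\lambda$ gives, for every $\lambda>0$,
$$\Pr\{|s_k(0;a,b)|\le2\lambda\}\le C_\zeta\sqrt\lambda.\tag{23}$$
Moving $(a,b)$ by $O(\xi)$ changes $s_k(0;a,b)$ by $O(\xi)$ in $L^1$. For such nearby $(a',b')$, therefore,
$$\big|\Pr\{s_k(0;a',b')>\pm\lambda\}-\varphi_k(a,b)\big|\le C_\zeta\sqrt\lambda+C\xi/\lambda.\tag{24}$$

*Step 4: averaging over nodes.* The primitives $\int_0^t\pi$ form a totally bounded family that does not depend on $L$. By integration by parts and Gronwall's inequality, $\mathbf z^\pi$ is Lipschitz in this primitive, uniformly in $L$. So there is a finite set of deterministic curves, whose size depends on $\xi$ but not on $L$, that approximates every $\mathbf z^\pi$ uniformly within $\xi$.

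Partition time into blocks. For each of these curves, freeze it at the start of each block, and let $s_k'$ be the corresponding statistic $s_k(n;a,b)$. The processes $s_k'$ are independent across $k$. Hence $\operatorname{Av}\mathbb 1\{s_k'>\pm\lambda\}$ has variance at most $1/N_q$. Its absolute deviation from its mean, averaged over blocks, tends to zero in probability. This holds for all the curves simultaneously, and so for the one that approximates $\mathbf z$.

Rule (2) satisfies
$$\mathbb 1\{s_k'>\lambda\}-\frac{|s_{kl}-s_k'|}{\lambda}\le\delta_{kl}\le\mathbb 1\{s_k'>-\lambda\}+\frac{|s_{kl}-s_k'|}{\lambda}.$$
On blocks where $\|\mathbf z_{q'}-\mathbf z_q\|\ge\zeta$ throughout, apply (22) and (24). On the other blocks, this distance is at most $\zeta+O(h)$. The first block, an incomplete last block, and the omitted steps form a vanishing fraction of the time. Since $\mathbf z$ moves by $O(h)$ within a block,
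$$\sup_{t\le T}\Big\|\int_0^t\big(\pi_{qq'}-\bar\pi_{qq'}(\mathbf z)\big)(\mathbf z_{q'}-\mathbf z_q)\,ds\Big\|\le C\zeta+C_\zeta\sqrt\lambda+C\xi/\lambda+o(1)$$
in probability. Choosing $\zeta$, then $\lambda$, then $\xi$ small proves (11). ∎
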